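# Convergence and non-convergence of the quantum information bottleneck algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum information bottleneck is usually computed by an iteration of Arimoto–Blahut type. The main theorem of Hayashi and Yang states that the channels produced by this iteration converge whenever its acceleration parameter is large enough. We show that the statement is false in this generality, so that no proof of it at full strength exists. The counterexample has classical data, a one-qubit memory and the standard parameters. We also give a short proof of a corrected theorem. It covers every problem with a classical memory, and every problem with a quantum memory in which the conditional entropy has positive weight and the data states have a common support. Singular limits are allowed.

## 1 Introduction

A learner has to keep the relevant part of its data and forget the rest. The information bottleneck [2] formalizes this task as the compression of a system $X$ into a memory $T$ that stays correlated with a third system $Y$. The quantum information bottleneck (QIB) and iterative algorithms for it were introduced in [3, 4].

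For classical $X$, Hayashi and Yang [1] added an acceleration parameter $\gamma$, following [5], and proved that the objective function decreases when $\gamma$ is large enough. Their main theorem [1, Theorem 3] asserts that the channels themselves converge. Its proof bounds the relative entropy between consecutive iterates by the decrease of the objective, and concludes that the iterates form a Cauchy sequence. This conclusion does not follow, because the bound controls only the sum of the *squared* step lengths.

Liu and Hayashi [6] recently pointed out, for general quantum Arimoto–Blahut algorithms, that vanishing steps do not imply convergence. They prove convergence when all accumulation points have full rank and the full-rank fixed point is unique. For QIB, unitary symmetry rules out uniqueness unless that fixed point is maximally mixed. Convergence up to the boundary is known for commutative entropic iterations under regularity assumptions [7, 8, 9]. These results do not cover QIB (see Remark 1).

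This paper makes two contributions.

First, we prove a corrected form of [1, Theorem 3]. It has the full range of parameters when $T$ is classical, and it needs an additional hypothesis when $T$ is quantum. The proof combines one elementary matrix estimate with Kurdyka's gradient inequality.

Second, we show that some additional hypothesis is necessary. With classical $X$ and $Y$ and a qubit $T$, the iterates can fail to converge even for the unaccelerated algorithm of [3].

Section 2 recalls the algorithm and derives its monotonicity. Section 3 proves the corrected theorem, and Section 4 constructs the counterexample. Section 5 lists what remains open. No result of [1] is used without proof.

## 2 The QIB problem

### 2.1 Problem definition

Let $P_X$ be a strictly positive distribution on a finite set $\mathcal X$, and let $\rho_x$ be states on a finite-dimensional system $Y$. We restrict $Y$ to the support of $\rho_Y:=\sum_xP_X(x)\rho_x$. A *channel* is a family $\sigma=(\sigma_x)$ of states on a $d$-dimensional system $T$. Since the algorithm uses $\log\sigma_x$, these states are positive definite. Logarithms are natural. We write
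$$
\sigma_T:=\sum_xP_X(x)\sigma_x,\qquad \sigma_{TY}:=\sum_xP_X(x)\sigma_x\otimes\rho_x,
$$
$$
\langle A,B\rangle:=\sum_xP_X(x)\operatorname{Tr}A_xB_x,\qquad D(\tau\|\sigma):=\sum_xP_X(x)D(\tau_x\|\sigma_x).
$$

For $\alpha,\beta\ge0$, the objective is the bounded function
$$
f(\sigma):=H(T)-\alpha H(T|X)-\beta I(T:Y)=\langle\sigma,\mathcal F[\sigma]\rangle,
$$
where
$$
\mathcal F_x[\sigma]:=\alpha\log\sigma_x-\log\sigma_T+\beta\operatorname{Tr}_Y\rho_x\big(\log(\sigma_T\otimes\rho_Y)-\log\sigma_{TY}\big).\tag{1}
$$
Differentiating the entropies shows that the derivative of $f$ in a traceless direction $\delta=(\delta_x)$ is $\langle\delta,\mathcal F[\sigma]\rangle$.

### 2.2 QIB algorithm and monotonicity

Fix $\gamma>0$. The algorithm of [1] starts from a channel $\sigma^{(1)}$ and repeats the update $\sigma\mapsto\hat\sigma$ given by
$$
\log\hat\sigma_x=\log\sigma_x-\gamma^{-1}\mathcal F_x[\sigma]-\log Z_x,\tag{2}
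$$
where the number $Z_x$ normalizes the trace. The following condition on a pair of channels governs the choice of $\gamma$.

**(A1)** $\quad\langle\tau,\mathcal F[\tau]-\mathcal F[\sigma]\rangle\le\gamma D(\tau\|\sigma)$.

Let $\gamma_*$ be the supremum, over $\tau\ne\sigma$, of the left-hand side divided by $D(\tau\|\sigma)$. The left-hand side equals
$$
\alpha D(\tau\|\sigma)-D(\tau_T\|\sigma_T)-\beta\big(D(\tau_{TY}\|\sigma_{TY})-D(\tau_T\|\sigma_T)\big),
$$
so data processing gives $\gamma_*\le\alpha$. The assertion of [1, Theorem 3] is that *the sequence $\sigma^{(n)}$ converges whenever $\gamma\ge\gamma_*$, and in particular when $\gamma=\alpha$.*

Monotonicity is a consequence of the three-point identity of [10]. Put $J(\tau,\sigma):=\gamma D(\tau\|\sigma)+\langle\tau,\mathcal F[\sigma]\rangle$. By (2), we have $\langle\tau-\sigma,\mathcal F[\sigma]\rangle=\gamma\langle\tau-\sigma,\log\sigma-\log\hat\sigma\rangle$, that is,
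$$
J(\tau,\sigma)=f(\sigma)+\gamma D(\tau\|\hat\sigma)-\gamma D(\sigma\|\hat\sigma).
$$
Thus $\hat\sigma$ minimizes $J(\cdot,\sigma)$, while (A1) says exactly that $f(\tau)\le J(\tau,\sigma)$. These two facts are [1, Theorem 1]. When $\gamma\ge\gamma_*$, the choice $\tau=\hat\sigma$ yields
$$
f(\sigma^{(n)})-f(\sigma^{(n+1)})\ge\gamma D_n,\qquad D_n:=D(\sigma^{(n)}\|\sigma^{(n+1)}).\tag{3}
$$
Hence $f(\sigma^{(n)})$ decreases to a limit $f_\infty$, and $\sum_nD_n<\infty$.

## 3 Convergence of the QIB algorithm

### 3.1 The corrected theorem

We shall prove the stronger bound $\sum_n\sqrt{D_n}<\infty$ under the following condition.

**(B)** There is a constant $B$ with the following property. For each $n$, there is an orthonormal basis of $T$ in which the off-diagonal entries of all the matrices $\log\sigma^{(n)}_x$, $x\in\mathcal X$, have modulus less than $B$.

The basis may depend on $n$, and the diagonal entries may diverge.

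**Theorem 1.** *Assume $\gamma\ge\gamma_*$ and (B). Then $\sum_n\|\sigma_x^{(n+1)}-\sigma_x^{(n)}\|_1<\infty$ for every $x$, so $\sigma^{(n)}$ converges to a family of possibly singular states. When $\gamma\ge\gamma_*$, condition (B) holds in each of the following cases.*

1. *$T$ is classical, that is, the states $\sigma_x^{(1)}$ are diagonal in a common basis.*
2. *$\alpha>0$ and the states $\rho_x$ have a common support.*
3. *The eigenvalues of the states $\sigma_x^{(n)}$ are bounded away from zero.*

Apart from textbook facts, we use one published tool. A function is *definable* if its graph is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. This structure is o-minimal [11], so the following applies.

**Kurdyka's inequality** [12, Theorem 1]. *Let $\Phi$ be a positive, differentiable, definable function on a bounded open subset of a Euclidean space. There are $\varepsilon>0$ and a positive, increasing, definable $C^1$ function $\Psi$ on $(0,\varepsilon)$ such that $\Psi'(\Phi)\,|\nabla\Phi|\ge1$ wherever $\Phi<\varepsilon$.*

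We may take $\Psi$ concave. Indeed, the definable function $\Psi'$ is monotone near $0$. If it is nondecreasing there, it is bounded near $0$, and a linear function can replace $\Psi$.

### 3.2 A matrix estimate

In this subsection, $\sigma$ and $\hat\sigma$ are single positive definite states, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Lemma 2.** *Put $N:=2-\log\sigma$, $\hat N:=2-\log\hat\sigma$, $G:=\log\sigma-\log\hat\sigma$ and $D:=D(\sigma\|\hat\sigma)$. Assume $\hat N\le C_0N$. For Hermitian $A$, let $\dot\sigma$ be the derivative of $e^{-N-sA}/\operatorname{Tr}e^{-N-sA}$ at $s=0$. Then*
$$
|\operatorname{Tr}G\dot\sigma|\le C(\sqrt D+D)\,\|N^{-1}AN^{-1/2}\|_2,
$$
*where $C$ depends only on $C_0$ and $d$.*

*Proof.* Let $(\lambda_i,|i\rangle)$ and $(\hat\lambda_j,|\hat j\rangle)$ be the eigenpairs of $\sigma$ and $\hat\sigma$, and put $t_{ij}:=\log(\lambda_i/\hat\lambda_j)$. As in [13], we expand
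$$
D=\sum_{i,j}|\langle i|\hat j\rangle|^2\lambda_i\,(e^{-t_{ij}}-1+t_{ij}).
$$
For real $t$ we have $e^{-t}-1+t\ge t^2/(2+\max(t,0))$. For $t\le0$ this follows from the power series, and for $t\ge0$ it is equivalent to $\tanh(t/2)\le t/2$. Since $\max(t_{ij},0)\le-\log\hat\lambda_j$ and $\langle i|G|\hat j\rangle=t_{ij}\langle i|\hat j\rangle$, we obtain
$$
D\ge\operatorname{Tr}\sigma G\hat N^{-1}G\ge C_0^{-1}\|\sigma^{1/2}GN^{-1/2}\|_2^2.\tag{4}
$$

In the eigenbasis of $\sigma$, the derivative of the exponential gives
$$
\operatorname{Tr}G\dot\sigma=D\operatorname{Tr}\sigma A-\sum_{i,j}M_{ij}A_{ij}G_{ji},\qquad M_{ij}:=\int_0^1\lambda_i^s\lambda_j^{1-s}\,ds.
$$
Let $\nu_i:=2-\log\lambda_i$. The numbers $\sqrt{\lambda_i}\,\nu_i^2$ are bounded by an absolute constant. Hence $|\operatorname{Tr}\sigma A|\le C\|N^{-1}AN^{-1/2}\|_2$, and for $\nu_i\le\nu_j$,
$$
M_{ij}\le\frac{2\lambda_i}{1+\nu_j-\nu_i}\le\frac{2\lambda_i\nu_i}{\nu_j}\le C\,\frac{\sqrt{\lambda_i}}{\sqrt{\nu_j}}\cdot\frac1{\nu_i\sqrt{\nu_j}}.
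$$
The quantity $M_{ij}|A_{ij}||G_{ij}|$ is symmetric in $i$ and $j$. By the Cauchy–Schwarz inequality, its sum is therefore at most $2C\|\sigma^{1/2}GN^{-1/2}\|_2\|N^{-1}AN^{-1/2}\|_2$. Now apply (4). ∎

### 3.3 Proof of Theorem 1

Write $\sigma=\sigma^{(n)}$, $N_x:=2-\log\sigma_x$ and $\hat N_x:=2-\log\hat\sigma_x$. Constants $C$ do not depend on $n$.

*Step 1: $\hat N_x\le CN_x$.* We have $P_X(x)\sigma_x\le\sigma_T\le I$ and $P_X(x)\sigma_x\otimes\rho_x\le\sigma_{TY}\le I$. By operator monotonicity of the logarithm, both $\log\sigma_T$ and $\operatorname{Tr}_Y\rho_x\log\sigma_{TY}$ lie between $\log\sigma_x-C$ and $0$. (If $\rho_x$ is singular, add $\varepsilon I$ before taking logarithms, apply the positive map $\operatorname{Tr}_Y\rho_x(\cdot)$, and let $\varepsilon\to0$.) Thus $-CN_x\le\mathcal F_x\le CN_x$.

Since $\operatorname{Tr}\sigma_xN_x\le2+\log d$ and $D_n$ is bounded, (2) gives
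$$
\log Z_x=D(\sigma_x\|\hat\sigma_x)-\gamma^{-1}\operatorname{Tr}\sigma_x\mathcal F_x\le C.
$$
Therefore $\hat N_x=N_x+\gamma^{-1}\mathcal F_x+\log Z_x\le CN_x$.

*Step 2: bounded coordinates.* We describe a family of Hermitian matrices $N_x$ with positive diagonal by a vector $\xi$. Its coordinates are the numbers $(N_x)_{tt}^{-1/2}$ and the real and imaginary parts of the entries above the diagonal. On the box where the former lie in $(0,1)$ and the latter in $(-B,B)$, define
$$
\Phi(\xi):=f\big((e^{-N_x}/\operatorname{Tr}e^{-N_x})_x\big)-f_\infty.
$$
This function is smooth. It is definable, because matrix exponentials and entropies can be expressed by quantifying over diagonalizations.

A common change of basis on $T$ preserves $f$ and commutes with (2). Writing $\sigma^{(n)}$ in the basis from (B), we thus get a point $\xi_n$ of the box with $\Phi(\xi_n)=f(\sigma^{(n)})-f_\infty$. We claim that
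$$
|\nabla\Phi(\xi_n)|\le C\sqrt{D_n}.\tag{5}
$$

Let $\Lambda$ be the diagonal part of $N_x$. Since $N_x\ge2$ and $N_x-\Lambda$ is bounded, the matrices $N_x^{-1}\Lambda$ and $\Lambda^{1/2}N_x^{-1/2}$ are bounded. Let $A$ be the derivative of $N_x$ in one of its coordinates. For an off-diagonal coordinate $A$ is a fixed matrix, and for a diagonal one $A=-2\Lambda_{tt}^{3/2}|t\rangle\langle t|$. In both cases,
$$
\|N_x^{-1}AN_x^{-1/2}\|_2\le C\|\Lambda^{-1}A\Lambda^{-1/2}\|_2\le C.
$$
By (2), the corresponding partial derivative of $\Phi$ is $\gamma P_X(x)\operatorname{Tr}(\log\sigma_x-\log\hat\sigma_x)\dot\sigma_x$. Step 1, Lemma 2 and the boundedness of $D_n$ now give (5).

*Step 3: summation.* Put $\Phi_n:=\Phi(\xi_n)$. If some $\Phi_n$ is zero, (3) shows that the sequence is eventually constant. Otherwise, apply Kurdyka's inequality on $\{\Phi>0\}$. For large $n$, it gives $\Psi'(\Phi_n)\,C\sqrt{D_n}\ge1$ by (5). Concavity and (3) then imply
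$$
\Psi(\Phi_n)-\Psi(\Phi_{n+1})\ge\Psi'(\Phi_n)\,\gamma D_n\ge\frac\gamma C\sqrt{D_n}.
$$
Hence $\sum_n\sqrt{D_n}<\infty$, and Pinsker's inequality proves the first assertion.

*Step 4: the three cases.* In case 1, the update preserves diagonal channels. In case 3, the logarithms are bounded. In case 2, we may assume $|\mathcal X|\ge2$ and $d\ge2$, since (B) is trivial otherwise. All $\rho_x$ are positive definite, so $C^{-1}\sigma_T\otimes I\le\sigma_{TY}\le\sigma_T\otimes I$. Uniformly over all channels, we then have
$$
\mathcal F_x[\sigma]=\alpha\log\sigma_x-\log\sigma_T+O(1).\tag{6}
$$

Fix a channel $\tau$ and a letter $x_0$. Let $\sigma_x=\tau_x$ for $x\ne x_0$, and let $\sigma_{x_0}$ tend to a singular state. Then $D(\tau\|\sigma)\to\infty$, while $\log\sigma_T$ stays bounded. By (6), the left-hand side of (A1) is $\alpha D(\tau\|\sigma)+O(1)$. Thus $\gamma\ge\gamma_*$ forces $\gamma\ge\alpha$.

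Finally, let $\Delta_n$ be the traceless part of $\log\sigma_x^{(n)}-\log\sigma_{x_0}^{(n)}$. By (2) and (6), $\Delta_{n+1}=(1-\alpha/\gamma)\Delta_n+O(1)$. As $0<\alpha\le\gamma$, this sequence is bounded. So (B) holds in an eigenbasis of $\sigma_{x_0}^{(n)}$. ∎

**Remark 1.** Step 3 is the standard Łojasiewicz argument [14, 15]. Applying it to an entropic iteration after a change of variables is also a known idea. It appears in the work of Chen and So [7] and of Chen, Fan and So [8], and Salek and Hayashi [9] use square-root coordinates for wiretap optimization with positive channels. These are commutative results. In [7, 8] the kernel is separable, and the linearized part of the objective is continuously differentiable up to the boundary. Here $\mathcal F$ can be unbounded and need not commute with $\sigma$. Lemma 2 and the coordinates of Step 2 handle both difficulties.

## 4 Non-convergence for quantum $T$

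**Theorem 3.** *Let $\alpha=\gamma=1$, so that $\gamma\ge\gamma_*$, and let $T$ be a qubit. For every sufficiently large $\beta$, there are finite classical systems $X,Y$ and a positive definite initial channel for which $\sigma^{(n)}$ does not converge.*

The example couples a mixed state, whose Bloch vector is free to turn, to several nearly pure states. The latter approach their limit slowly, and each of them exerts a torque on the mixed state. We arrange that, wherever the mixed state might come to rest, the slowest ones exert torques of the same sign with an infinite sum.

### 4.1 Reduction to Bloch vectors

For $r=(z,w)$ in the open unit disc, define
$$
\omega(r):=\frac12\begin{pmatrix}1+z&w\\w&1-z\end{pmatrix},\qquad\psi(r):=\log2-H(\omega(r)),
$$
$$
\ell(r):=\nabla\psi(r)=\frac{\operatorname{artanh}|r|}{|r|}\,r.
$$
The function $\psi$ is smooth, and $\ell$ is a bijection onto $\mathbb R^2$ that commutes with orthogonal maps. If $\ell(r)=(u,v)$, the traceless part of $\log\omega(r)$ is $\left(\begin{smallmatrix}u&v\\v&-u\end{smallmatrix}\right)$.

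Let $\mathcal G$ be the group of the eight signed $2\times2$ permutation matrices. The next lemma writes small matrices as averages over $\mathcal G$, in the spirit of [16].

**Lemma 4.** *Let $\mathcal I$ be a finite set, and let $p_j>0$ and $\mu_j\ge0$ for $j\in\mathcal I$. Consider a finite sum*
$$
W=\sum_k\pi_k\psi(s_k),\qquad s_k:=\sum_{j\in\mathcal I_k}A_{kj}r_j,
$$
*where $\pi_k>0$, each $\mathcal I_k\subset\mathcal I$ has three elements, and the $A_{kj}$ are $2\times2$ matrices with entries in $[-\frac1{12},\frac1{12}]$. For every sufficiently large $\beta$, there is a distribution $P_{XY}$ with $\mathcal X=\mathcal I\times\mathcal G$ for which the update with $\alpha=\gamma=1$ maps every channel of the form $\sigma_{(j,g)}=\omega(gr_j)$ to $\hat\sigma_{(j,g)}=\omega(g\hat r_j)$, where*
$$
\ell(\hat r_j)=\mu_j\ell(r_j)+p_j^{-1}\nabla_{r_j}W.\tag{7}
$$

*Proof.* We have $\sum_gg=0$ and $\sum_g\operatorname{Tr}(g^{\mathsf T}A)\,g=4A$. Hence $q_{kj}(g):=(1+6\operatorname{Tr}g^{\mathsf T}A_{kj})/8$ is a probability distribution on $\mathcal G$ with mean $3A_{kj}$.

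Take $P_X(j,g)$ proportional to $p_j$. Given $X=(j,g)$, let $Y$ take one of three disjoint kinds of values:

- a copy of $(j,g)$, with probability $\mu_j/\beta$;
- the label $(k,h)$, for each $k$ with $j\in\mathcal I_k$ and each $h\in\mathcal G$, with probability $\pi_kq_{kj}(h^{-1}g)/(3\beta p_j)$;
- an erasure symbol, with the remaining probability.

For large $\beta$ the remaining probability is positive, and it does not depend on $g$.

Let $\sigma_{T|y}:=\sum_xP(x|y)\sigma_x$. For the three kinds of $y$, its Bloch vector is $gr_j$, $hs_k$ and $0$, respectively. For the second kind, this follows from $P(j,g|k,h)=q_{kj}(h^{-1}g)/3$ for $j\in\mathcal I_k$. Moreover $\sigma_T=I/2$, so (2) reads
$$
\log\hat\sigma_x=\beta\sum_yP(y|x)\log\sigma_{T|y}+\text{a multiple of }I.
$$
The traceless part of $\log\hat\sigma_{(j,g)}$ therefore corresponds to the vector
$$
\mu_j\,g\ell(r_j)+\sum_{k:\,j\in\mathcal I_k}\frac{\pi_k}{3p_j}\sum_hq_{kj}(h^{-1}g)\,h\ell(s_k).
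$$
Since $h=g(h^{-1}g)^{\mathsf T}$, the inner sum is $3gA_{kj}^{\mathsf T}\ell(s_k)$. This gives (7). ∎

### 4.2 The example

Put $K(s):=10^4\psi(s/100)$. Then $\nabla K(s)=L(|s|)s$, where $L(t):=(100/t)\operatorname{artanh}(t/100)$. For $0<t\le1$, the power series gives $1\le L(t)\le1.001$ and $0<tL'(t)\le0.001$. With $\mathbf e:=(1,0)$ and $\mathbf e':=(2,2)$, define
$$
V(c,\zeta,w):=\tfrac12K(c+\zeta\mathbf e+w\mathbf e')+\tfrac12K(c+\zeta\mathbf e-w\mathbf e').
$$
For $c=t(\cos\phi,\sin\phi)$ in the annulus $\mathcal A:=\{\frac12\le|c|\le1\}$, set
$$
\begin{aligned}
a(c)&:=12L(1)+\partial_\zeta V(c,0,0)=12L(1)+tL(t)\cos\phi,\\
b(c)&:=\partial_w^2V(c,0,0)=8L(t)+4tL'(t)(1+\sin2\phi).
\end{aligned}
$$
Then $11\le a\le13.1$ and $8\le b\le8.1$. The decay rates and the torques will be determined by
$$
\kappa:=b/a\in(\tfrac12,1),\qquad\chi:=\partial_\phi(a-b).
$$

**Lemma 5.** *There is an integer $m\ge1$ for which the rotation $R$ by $2\pi/m$ has the following property. For every $c\in\mathcal A$, each $j\in\{1,\dots,m\}$ that maximizes $\kappa(R^jc)$ satisfies $\chi(R^jc)>0$.*

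*Proof.* First let $\phi$ maximize $\kappa$ on a whole circle $|c|=t$. If $\cos\phi>0$, the angle $\phi+\pi$ gives a larger value. If $\cos\phi=0$, the angle $\pi$ does. Hence $\cos\phi<0$. If $\sin\phi>0$, the angle $-\phi$ gives a larger value. If $\sin\phi=0$, then $\partial_\phi a=0\ne\partial_\phi b$, so the point is not critical. Hence $\sin\phi<0$, that is, $\partial_\phi a>0$. At the maximum $\partial_\phi b=\kappa\,\partial_\phi a$, and so $\chi=(1-\kappa)\partial_\phi a>0$.

If the lemma failed for every $m$, there would be points $c_m\in\mathcal A$ with $\chi(c_m)\le0$, each maximizing $\kappa$ on the vertices of its regular $m$-gon. An accumulation point would maximize $\kappa$ on its circle and satisfy $\chi\le0$, which we have just excluded. ∎

Fix such an $m$. Our Bloch vectors are $c$ and $r_j=(z_j,w_j)$ for $0\le j\le m$, and
$$
W:=\sum_{j=1}^m\Big(12K(z_j\mathbf e)+V(R^jc,\,z_j-z_0,\,w_j)\Big).
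$$
Each term has the form required by Lemma 4. It involves only $c,r_0,r_j$, through matrices (possibly zero) whose entries have modulus at most $1/50$. We choose $(p,\mu)=(m/2,0)$ for $c$, $(m,2)$ for $r_0$, and $(1,1)$ for $r_1,\dots,r_m$. With $(u_j,v_j):=\ell(r_j)$, the update (7) becomes
$$
\begin{aligned}
\ell(\hat c)&=\tfrac2m\nabla_cW,\\
(\hat u_0,\hat v_0)&=(2u_0+\tfrac1m\partial_{z_0}W,\;2v_0),\\
(\hat u_j,\hat v_j)&=(u_j+\partial_{z_j}W,\;v_j+\partial_{w_j}W)\qquad(1\le j\le m).
\end{aligned}\tag{8}
$$

### 4.3 Proof of Theorem 3

*Step 1: an invariant region.* Put $\theta_j:=v_j/u_j=w_j/z_j$. For small $\eta>0$, let $\Omega$ be the region given by
$$
|c|\ge\tfrac12,\qquad v_0=0,\qquad u_j\ge1/\eta\ \ (j\ge0),\qquad0<\theta_j\le\eta\ \ (j\ge1).
$$
As $\eta\to0$, all $r_j$ tend to $\mathbf e$ uniformly on $\Omega$.

For $j\ge1$, let $a_j:=\partial_{z_j}W$ and $b_j:=\theta_j^{-1}\partial_{w_j}W$. Then (8) gives
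$$
\hat u_j=u_j+a_j,\qquad\hat\theta_j=\theta_j\Big(1-\frac{a_j-b_j}{u_j+a_j}\Big).\tag{9}
$$
The function $V$ is smooth and even in $w$. Hence, as $r_0,\dots,r_m\to\mathbf e$, we have, uniformly in $c\in\mathcal A$,
$$
a_j-a(R^jc)\to0,\qquad b_j-b(R^jc)\to0,\qquad\ell(\hat c)-2L(|c|)c\to0.\tag{10}
$$
Also $|\partial_\zeta V(c,0,0)|\le1.001$. We can therefore fix $\eta\le1/3$ such that, on $\Omega$,
$$
10\le a_j\le14,\qquad7\le b_j\le9,\qquad0.9\le|\ell(\hat c)|\le3,\qquad|\tfrac1m\partial_{z_0}W|\le2.
$$
These bounds give $|\hat c|\ge\tanh0.9>\frac12$, $\hat u_j\ge u_j+1$ for $j\ge0$, and $0<\hat\theta_j<\theta_j$ for $j\ge1$. Thus $\Omega$ is invariant.

Start anywhere in $\Omega$. Then $u_j^{(n)}\ge n$ for all $j$. For $j\ge1$ we also have $u_j^{(n)}=O(n)$ and $a_j-b_j\ge1$, so (9) implies $\theta_j^{(n)}\to0$. Consequently, every $r_j^{(n)}$ tends to $\mathbf e$.

*Step 2: decay rates.* Suppose that the channels converge. Then $c^{(n)}\to c_*\in\mathcal A$. By (9) and (10), for $j\ge1$ we have $u_j^{(n)}/n\to a(R^jc_*)$ and
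$$
\log\frac{\theta_j^{(n+1)}}{\theta_j^{(n)}}=\frac{\kappa(R^jc_*)-1+o(1)}n.
$$
Summing gives $\theta_j^{(n)}=n^{\kappa(R^jc_*)-1+o(1)}$. Put $S_n:=\sum_{j=1}^m(\theta_j^{(n)})^2$. Since $\kappa>\frac12$, we have
$$
S_n\ge1/n\quad\text{for all large }n.\tag{11}
$$
The indices $j$ that do not maximize $\kappa(R^jc_*)$ contribute only $o(S_n)$ to $S_n$.

*Step 3: the torque.* The function $V(c,0,0)=K(c)$ does not depend on the angle $\phi$ of $c$, and $V$ is even in $w$. Taylor's formula therefore gives, uniformly on $\mathcal A$,
$$
\partial_\phi V(c,\zeta,w)=\zeta\,\partial_\phi a(c)+\tfrac12w^2\,\partial_\phi b(c)+O(\zeta^2+w^4).
$$
At step $n$ we have $|r_j|=\tanh|\ell(r_j)|=1-O(e^{-2n})$, $z_j=|r_j|(1+\theta_j^2)^{-1/2}$ and $\theta_0=0$. Hence
$$
z_j-z_0=-\tfrac12\theta_j^2+O(\theta_j^4+e^{-2n}),\qquad w_j^2=\theta_j^2+O(\theta_j^4+e^{-2n}).
$$
Substituting and using (11), we find
$$
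\partial_\phi W=-\frac12\sum_{j=1}^m\chi(R^jc_*)\,(\theta_j^{(n)})^2+o(S_n).
$$
By Step 2 and Lemma 5, there is $\delta>0$ such that $\partial_\phi W\le-\delta S_n$ for all large $n$.

Since $c^{(n)}\to c_*\ne0$, we can choose the angles $\phi_n$ of $c^{(n)}$ to form a convergent real sequence. The first line of (8) gives
$$
|c^{(n)}|\,|\ell(c^{(n+1)})|\,\sin(\phi_{n+1}-\phi_n)=\tfrac2m\,\partial_\phi W.
$$
The factor in front of the sine lies in $(0,3]$, and $\phi_{n+1}-\phi_n\to0$. With (11), we obtain
$$
\phi_{n+1}-\phi_n\le-\frac{2\delta}{3mn}
$$
for all large $n$. Then $\phi_n\to-\infty$, a contradiction. ∎

**Remark 2.** The slow turning of nearly pure states under matrix exponential updates also underlies lower bounds for quantum zero-sum games [17]. Non-convergent orbits of other mirror-type methods are constructed in [18, 19, 20]. In Theorem 3, both the mirror map and the form of the objective are prescribed by the QIB problem.

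## 5 Discussion and conclusion

For $\gamma\ge\gamma_*$, the objective values of the QIB algorithm always converge, and its steps tend to zero. The convergence of the channels, asserted in [1, Theorem 3], holds for classical $T$ with no further assumption. For quantum $T$, it holds when $\alpha>0$ and the states $\rho_x$ have a common support. Theorem 3 shows that the support condition cannot simply be removed, even for a qubit with $\alpha=\gamma=1$.

Two questions are not settled here. First, the algorithm in [1] draws its initial channel at random from an unspecified distribution, although neither the statement nor the proof of its convergence theorem uses this. Our non-convergent orbits start in a symmetric family of Lebesgue measure zero, so convergence from almost every initial channel remains possible. Second, for quantum $T$ with $\alpha=0$, we do not know whether a common support suffices. We also make no claim that the limit in Theorem 1 is a local minimizer.
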